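# Stable identifiability governs the complexity of two-factor matrix factorization with bounded sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix sparse factorization asks for sparse factors $(X,Y)$ whose product is an observed matrix $Z$. Its identifiability has been studied in the hope of obtaining provably good algorithms. This work determines how far that hope holds when both factors have at most $k$ nonzero entries per row and per column, and the nonzero entries within each column of $X$ and each row of $Y$ have moduli within a ratio $\kappa$. Both $k$ and $\kappa$ are fixed.

The decisive quantity is the Lipschitz constant $K$ of the inverse of the product map, measured at the larger ratio $2k\kappa$. Let $N$ be the number of rows plus columns of $Z$. For known supports, we recover the rank 1 contributions to precision $\varepsilon$ in $N K^{O(K^2)}\log(1/\varepsilon)$ operations. For unknown supports in any family with a test for sub-supports, $(NK)^{O(K^2)}\log(1/\varepsilon)$ operations suffice. A restricted isometry property with *any* fixed constant therefore gives a polynomial algorithm. The property can also be certified in polynomial time, up to constant factors in $K$ and $\kappa$.

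Identifiability alone is not enough. For some fixed $k$ and $\kappa$, recovery on known, globally identifiable supports is NP-hard under randomized reductions. Under the randomized exponential time hypothesis, a cost exponential in a power of $K$ is unavoidable.

# 1 Introduction

## 1.1 Context and motivation

In compressive sensing, a restricted isometry property (RIP) with a small constant makes the sparse solution unique, stable and efficiently computable. The report [1] starts a similar program for the bilinear problem

$$\text{find } (X,Y) \text{ such that } XY=Z \text{ and } (\operatorname{supp}X,\operatorname{supp}Y)\in\Omega, \tag{1.1}$$

where $\Omega$ is a family of allowed pairs of supports. It seeks conditions of identifiability that are general and easy to verify, with the aim of designing algorithms with guarantees.

The conditions found in [1] concern the lifting operator $\mathscr S$, which sums the rank 1 contributions $X_{\bullet i}Y_{i\bullet}$. A pair of supports is globally identifiable when the null space of $\mathscr S$ meets a secant set only at zero. The report gives a sufficient condition based on completing the contributions one at a time. It leaves open whether identifiability has algorithmic consequences in general.

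## 1.2 Objective

We address three questions for factors of bounded sparsity. Does global identifiability make (1.1) tractable? If not, which strengthening does? Can that strengthening be verified efficiently?

## 1.3 Related works

### 1.3.1 Identifiability and algorithms in matrix sparse factorization

Zheng, Riccietti and Gribonval [2] develop the completion argument into an algorithm for *closable* supports. Le, Riccietti and Gribonval [3] solve the approximation problem for certain structured supports, and prove it NP-hard for general ones. Their hard instances carry no identifiability guarantee. Malgouyres and Landsberg [4] characterize stable recovery of structured products through lifting, as a property of the minimizers of a nonconvex problem.

Our algorithm assumes no particular overlap structure and allows unknown supports. Our hard instances are globally identifiable and exactly factorizable.

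### 1.3.2 Restricted isometries

The usual guarantees for model-based recovery need a sufficiently small isometry constant [5, 6]. In rank 1 matrix sensing, spurious local minima can appear once this constant reaches $1/2$ [7]. Certifying the RIP of a general matrix is hard [8, 9], even approximately [10]. For $\mathscr S$ with bounded sparsity, we show that no smallness is needed and that approximate certification is polynomial.

### 1.3.3 Locality of stable systems

Conjugation by exponential weights is due to Combes and Thomas [11]. The inverse of a well-conditioned band matrix decays exponentially, at a rate that deteriorates with the condition number [12]. Cheng, Jiang and Sun [13] obtain a local stability test and distributed reconstruction for *linear* systems on graphs of *polynomial growth*. Their work is the closest antecedent of Section 3.

Our problem is nonlinear, and its graph may be unknown and of exponential growth. The new ingredient is that the factorization model is almost invariant under exponential weights. We can therefore prescribe a decay rate that beats the growth of the graph, whatever the stability constant. For unknown supports, we combine this with the local consistency method of constraint satisfaction [14].

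## 1.4 Contributions

With $k$, $\kappa$, $K$ and $N$ as in the abstract, the main contributions are:

1. **A local criterion for stability** (Theorem 3.1). Stability on connected groups of $O(K^2)$ contributions implies stability on the whole model, up to a factor $6k$ in $K$ and $2k$ in the ratio.
2. **A recovery algorithm for every finite $K$** (Theorem 3.2). For bounded $K$, it is linear in $N$ with known supports, and polynomial in $N$ with unknown supports given a test for sub-supports.
3. **An exact simulation of bilinear problems** (Theorem 4.1). Every bilinear inverse problem with integer coefficients is equivalent to a fixed-support factorization problem.
4. **Worst-case lower bounds under global identifiability** (Theorem 4.2). For suitable fixed $k,\kappa$, recovery is NP-hard under randomized reductions. Under the randomized exponential time hypothesis, our cost for known supports is optimal up to the power of $K$ in the exponent.

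The algorithms use exhaustive local search and have large constants. They establish tractability and are not meant for practical use.

## 1.5 Reading guidelines

Section 2 defines the stability constant. Sections 3 and 4 contain the upper and lower bounds, and Section 5 concludes. Results marked $(\star)$ are proved in full in Appendix A.

# 2 Stable identifiability

## 2.1 Framework

**Basic notations.** The field is $\mathbb R$ or $\mathbb C$. The matrix $Z$ has size $n\times m$, and $N=n+m$. We write $\|\cdot\|_\infty$ for the largest modulus of an entry, $\odot$ for the entrywise product, and $E_{ab}$ for the canonical basis matrices. A *line* is a row index or a column index.

**Supports.** A nonempty rank 1 support is a *rectangle* $R=I\times J$, whose lines are the elements of $I$ and of $J$. A pair of supports with a repeated rectangle is not globally identifiable [1, Proposition 4.1]. We therefore represent a pair of supports by a set $S$ of distinct rectangles.

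We call $S$ *$k$-sparse* if every rectangle has at most $k$ rows and $k$ columns, and every line belongs to at most $k$ rectangles. Equivalently, both factors have at most $k$ nonzero entries per row and per column. Throughout, $\Omega$ is a family of $k$-sparse supports, and $\Omega^\downarrow$ is the family of all subsets of its members.

**Decompositions.** A *decomposition on $S$* is a tuple $C=(C_R)_{R\in S}$, where $C_R$ has rank at most 1 and vanishes outside $R$. We set $C_R=0$ for $R\notin S$, and call $R$ *active* if $C_R\ne0$. This representation removes the scaling and permutation ambiguities. Put

$$\mathscr S(C)=\sum_R C_R,\qquad \|C\|^2=\sum_R\|C_R\|_F^2 .$$

The decomposition is *exact* if $\operatorname{supp}C_R=R$ for all $R\in S$. The support $S$ is *globally identifiable* if $\mathscr S$ is injective on its exact decompositions. By [1, Lemmas 4.2 and 4.3], this is the notion of [1, Definition 4.1].

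**Flatness.** A matrix is *$\kappa$-flat on $I\times J$* if it equals $xy^T$, where $\operatorname{supp}x=I$, $\operatorname{supp}y=J$, and the nonzero entries of each vector have moduli within a ratio $\kappa$. The overall amplitude is unrestricted.

The model set $\mathcal M_\kappa(\Omega)$ consists of the decompositions whose active rectangles form a member of $\Omega^\downarrow$ and whose nonzero terms are $\kappa$-flat on their rectangles.

## 2.2 Problem formulation

**Definition 2.1** (Stability constant). $K_\kappa(\Omega)$ is the least $K$ such that

$$\|C-C'\|\le K\,\|\mathscr S(C)-\mathscr S(C')\|_F\qquad\text{for all } C,C'\in\mathcal M_\kappa(\Omega), \tag{2.1}$$

and is infinite if there is no such $K$. We write $K_\kappa(S)$ when $\Omega=\{S\}$.

*Remark.* Each entry of $\mathscr S(C-C')$ is a sum of at most $2k$ terms, so $\|\mathscr S(C-C')\|_F\le\sqrt{2k}\,\|C-C'\|$. Thus (2.1) says that a multiple of $\mathscr S$ has the RIP on the secant set, with constant $(2kK^2-1)/(2kK^2+1)$. This constant may be arbitrarily close to 1.

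**Problem 1.** What is the cost of certifying a bound on the stability constant?

**Problem 2.** Given such a bound, what is the cost of recovering $C$ from $\mathscr S(C)$?

Costs count arithmetic operations, comparisons and membership queries to $\Omega^\downarrow$. A single support is given as a list of rectangles.

## 2.3 Analyzing the stability constant

For vectors $x,y$ with supports $I,J$, let

$$T(x,y)=\{\xi y^T+x\zeta^T:\ \operatorname{supp}\xi\subseteq I,\ \operatorname{supp}\zeta\subseteq J\}.$$

A matrix $D$ supported in $I\times J$ lies in $T(x,y)$ exactly when $D_{ab}/(x_ay_b)$ is a function of $a$ plus a function of $b$.

**Lemma 2.1.** *Let $R=I\times J$.*

1. *If each of two matrices is zero or $\kappa$-flat on $R$, their difference lies in some $T(x,y)$, where the nonzero entries of $x,y$ have moduli in $[1,\kappa]$.*
2. *For such $x,y$, every $D\in T(x,y)$ and every small enough $\tau>0$, we have $\tau D=x_1y_1^T-x_2y_2^T$, where $x_i,y_i$ have supports $I,J$ and nonzero entries of moduli in $[1/2,2\kappa]$.*

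*Proof.* We have $xy^T-x'y'^T=(x-x')y^T+x'(y-y')^T\in T(x',y)$, and this space is unchanged by rescaling $x'$ or $y$. The case of a zero matrix follows from $xy^T\in T(x,y)$. For the second assertion, write $\tau D=(x+\tau\xi)y^T-x(y-\tau\zeta)^T$. ∎

**Proposition 2.1.** *A support $S$ is globally identifiable if, and only if, $K_\kappa(S)<\infty$ for every $\kappa$.*

*Proof.* Two exact decompositions lie in a common $\mathcal M_\kappa$, which gives sufficiency.

For necessity, consider the tuples $D$ with $\|D\|=1$ and $D_R\in T(x_R,y_R)$, where $x_R,y_R$ range over vectors as in Lemma 2.1. By the description of $T(x,y)$ above, they form a compact set. By Lemma 2.1(2) and identifiability, $\mathscr S$ does not vanish on this set. Hence $\|\mathscr S(D)\|_F$ has a positive minimum there, and Lemma 2.1(1) concludes. ∎

So $K$ is a quantitative form of global identifiability. It can stay bounded as $N$ grows, even when the rectangles overlap and their positions are unknown.

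**Example 2.1.** $(\star)$ Let $\Omega$ consist of all $k$-sparse sets of $k\times k$ rectangles in which, for each rectangle, more than half of its rows and more than half of its columns belong to no other rectangle. Then $K_\kappa(\Omega)$ is bounded in terms of $k$ and $\kappa$ only.

# 3 Tractability results

In this section $k$ and $\kappa$ are fixed positive integers, on which the constants in $O(\cdot)$ may depend. Set

$$\theta=1/(2k),\qquad \beta=4k^2=\theta^{-2}.$$

## 3.1 Invariance under exponential weights

Given a *depth* $d(\ell)\in\mathbb N\cup\{\infty\}$ for each line $\ell$, define $W_{ab}=\theta^{d(a)+d(b)}$, with $\theta^\infty=0$.

**Lemma 3.1.** *Let $C\in\mathcal M_\kappa(\Omega)$. Suppose that, on the lines of each active rectangle, the depths are finite and differ by at most 1. Then $(W\odot C_R)_R$ belongs to $\mathcal M_{2k\kappa}(\Omega)$ and has the same active rectangles. Its sum is $W\odot\mathscr S(C)$.*

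*Proof.* If $C_R=xy^T$, then $W\odot C_R$ is the outer product of $(\theta^{d(a)}x_a)_a$ and $(\theta^{d(b)}y_b)_b$. The ratios within each vector grow by a factor at most $1/\theta$. ∎

The inequality (2.1) at ratio $2k\kappa$ thus contains a weighted inequality centred at each rectangle, with the same constant $K$. Both theorems below follow from this observation.

## 3.2 Stability is a local property

Two rectangles are *adjacent* if they share a line. Let $K^{(s)}_\kappa(\Omega)$ be the best constant in (2.1) over the pairs $C,C'$ whose active rectangles together form a connected set of size at most $s$.

**Theorem 3.1.** $(\star)$ *Let $K\ge1$ and $s=\lceil512k^5K^2\rceil$. If $K^{(s)}_{2k\kappa}(\Omega)\le K$, then $K_\kappa(\Omega)\le6kK$.*

*Proof sketch.* Apply the weighted inequality to a ball around each rectangle, and sum over the centres. The terms outside the balls are small enough to be absorbed in the left-hand side.

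**Corollary 3.1.** *Given an integer $K\ge2$, one can output a true statement among "$K_\kappa(\Omega)\le6kK$" and "$K_{2k\kappa}(\Omega)>K$" at cost $(NK)^{O(K^2)}$. For a single support, the cost is $NK^{O(K^2)}$.*

*Proof.* It suffices to decide whether $K^{(s)}_{2k\kappa}(\Omega)\le K$. There are $N^{O(s)}$ pairs of active sets to examine. For a single support there are only $N2^{O(s)}$, because a connected set of size at most $s$ is traced by a walk of length at most $2s$ in a graph of bounded degree.

For each pair, a violation of (2.1) is a system of $O(s)$ polynomial inequalities of degree at most 4 in $O(s)$ real variables. A system of $M$ inequalities of degree $\Delta$ in $v$ variables can be decided in $(M\Delta)^{O(v)}$ operations [15]. ∎

## 3.3 Recovery for an arbitrary stability constant

**Theorem 3.2.** *Let $K\ge2$ be an integer with $K_{2k\kappa}(\Omega)\le K$. Put $A=128k^3K$ and let $0<\varepsilon\le1/2$. Suppose that $C\in\mathcal M_\kappa(\Omega)$ has entries of modulus at most 1, and that $\|Z-\mathscr S(C)\|_\infty\le\varepsilon/A$. From $Z$, $K$ and $\varepsilon$, a deterministic algorithm computes matrices $\hat C_R$ such that*

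$$\|\hat C_R-C_R\|_\infty\le\varepsilon\quad\text{for every rectangle }R.$$

*Its cost is $(NK)^{O(K^2)}\log(1/\varepsilon)$ in general, and $NK^{O(K^2)}\log(1/\varepsilon)$ for a single support.*

*Remark.* The bound on the entries is a normalization, since the model is a cone. The output identifies the active rectangles once each of them has an entry of modulus above $2\varepsilon$. By Proposition 2.1, the theorem applies to every globally identifiable $k$-sparse support.

The algorithm proceeds in rounds that halve the error. Let $\mathcal D=\{R:\{R\}\in\Omega^\downarrow\}$. A round starts from an estimate with $\|\hat C_R-C_R\|_\infty\le\eta$ for all $R$, where $\eta>\varepsilon$. Put $h=\eta/A$. Let $\rho$ be the least integer with $\beta^{\rho+1}\ge A^2$, and put $B=2k\beta^\rho=O(K^2)$.

A rectangle *meets* a set $U$ of lines if one of its lines is in $U$.

**Definition 3.1** (Patch). Let $|U|\le B$. A *patch on $U$* assigns to each $R\in\mathcal D$ meeting $U$ a matrix $G_R$ supported in $R$, with real and imaginary parts in $h\mathbb Z$, such that:

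1. $\{R:G_R\neq0\}\in\Omega^\downarrow$, and each nonzero $G_R$ is entrywise within $h$ of a matrix that is $\kappa$-flat on $R$;
2. $\|G_R-\hat C_R\|_\infty\le2\eta$ for all these $R$;
3. $|Z-\sum_RG_R|\le2kh$ at every entry lying on a line of $U$ and in a rectangle of $\mathcal D$.

Every patch is *$0$-extendable*. A patch on $U$ is *$(j+1)$-extendable* if, for every $U'\supseteq U$ with $|U'|\le B$, it is the restriction of a $j$-extendable patch on $U'$.

**Lemma 3.2.** $(\star)$ *Let $U_0$ be the set of lines of $R_0\in\mathcal D$.*

1. *A $\rho$-extendable patch on $U_0$ exists, and every such patch satisfies $\|G_{R_0}-C_{R_0}\|_\infty\le\eta/2$.*
2. *Suppose $\Omega=\{S\}$, and obtain $U_{j+1}$ from $U_j$ by adding the lines of all rectangles of $S$ meeting $U_j$. A patch on $U_\rho$ exists, and every such patch satisfies the same bound.*

*Proof sketch.* Extend the patch repeatedly along both its own rectangles and the true ones. The two decompositions then have almost the same sum on a ball. The weights of Lemma 3.1 suppress the discrepancy on the boundary.

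*Proof of Theorem 3.2.* Start with $\hat C=0$ and $\eta=1$. In each round, find a patch as in Lemma 3.2 for every $R_0\in\mathcal D$, and take $G_{R_0}$ as the next estimate of $C_{R_0}$. After $\lceil\log_2(1/\varepsilon)\rceil$ rounds, the error is at most $\varepsilon$.

A patch is specified by $U$ and at most $kB$ nonzero terms, and each entry of a term has $O(A^2)$ possible values. Since $|\mathcal D|=N^{O(1)}$, there are $(NA)^{O(B)}$ candidates. The flatness test in Definition 3.1 is a first-order condition on boundedly many real numbers, so quantifier elimination makes its cost constant. The other conditions cost $(NB)^{O(1)}$.

Extendability is computed by induction on $j$, at a cost polynomial in the number of candidates. For a single support, Lemma 3.2(2) needs only $A^{O(B)}$ candidates for each of the at most $kN$ rectangles, and each is checked at cost $O(B)$. ∎

# 4 Hardness results

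Here the field is $\mathbb C$. The instances have integer entries, so the lower bounds also apply over $\mathbb R$.

## 4.1 Simulating a bilinear inverse problem

A support specifies no coefficients, and global identifiability concerns all nonzero values of the factors. We show that a support can nevertheless enforce prescribed integer equations.

Let $L=(L_1,\dots,L_s)$ be linear forms with integer coefficients on $p\times q$ matrices. Compute them by a program with a set $V$ of variables, of two kinds:

- an *input* $(a,b)$ for each entry of the matrix;
- *gates* $e$, whose value is minus the sum of a possibly empty set $P(e)$ of earlier variables.

Let $o_j\in V$ compute $L_j$. Such gates can negate, add and double, so a program of polynomial size exists.

**Rows.** Take an *anchor row* $*$ and the vertices of a tree $\mathcal T$. The root $0$ has children $1,\dots,p$. The input $(a,b)$ is a child of $a$, and every gate is a child of $1$.

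**Columns.** Take an *anchor column* for each edge of $\mathcal T$. Take also the following *working columns* $l$, each with a set $F_l$ of edges:

- a column $b$ for each $b\le q$, with the edges $\{a,(a,b)\}$ for $a\le p$;
- a column for each gate $e$, with the paths from $0$ to $e$ and to the elements of $P(e)$;
- a column $l_j$ for each form $L_j$, with the path from $0$ to $o_j$.

**Rectangles.** The support $\mathsf G(L)$ consists of:

- the *main* rectangle $\{1,\dots,p\}\times\{1,\dots,q\}$;
- the *carrier*, with rows $V\cup\{*\}$ and all working columns;
- for each edge $f$, the rectangle whose rows are the ends of $f$ and whose columns are the anchor column of $f$ and all $l$ with $f\in F_l$;
- a $1\times1$ rectangle $(i,l)$ for each working column $l$ and each vertex $i$ not incident to $F_l$.

The last rectangles hide unwanted entries, as in the reduction of [3].

*Anchor entries* are the entries of these rectangles on an anchor row or column. Each lies in a single rectangle. *Working entries* are the pairs of a vertex and a working column. The entry $(0,l_j)$ is the *port* of $L_j$.

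**Normalization.** Viewed as edges between rows and columns, the anchor entries form a forest: a star and a subdivision of $\mathcal T$. If they are nonzero in $Z$, we can therefore make them all equal to 1 by multiplying the lines by Laurent monomials in these entries. We apply the same scaling to every contribution, and mark the result by a tilde.

After normalization, the rank 1 constraint makes the carrier equal to a constant $z_e$ along each row $e$. It also makes the contribution of an edge $f$ take a single value $v_{f,l}$ in each column $l$. Let $u$ collect the $z_e$, the $v_{f,l}$ and the values of the $1\times1$ contributions. On the working entries, the contributions other than the main one sum to $\Lambda u$, where $\Lambda$ is a fixed linear map with integer coefficients.

**Lemma 4.1.** $(\star)$ *There are linear maps $\Phi,\Psi$ with integer coefficients such that, for every matrix $Q$ on the working entries and every matrix $C$ on the main rectangle,*

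$$Q=C+\Lambda u+\sum_jt_jE_{0l_j}\iff L(C)+t=\Phi(Q)\ \text{ and }\ u=\Psi(Q-C). \tag{4.1}$$

*Proof sketch.* Alternating sums along the trees of $F_l$ eliminate the $v_{f,l}$. The equations that remain run the program.

**Theorem 4.1.** *The support $\mathsf G(L)$ is computable in polynomial time and has the following properties.*

1. *Let $Z$ vanish outside its rectangles and have nonzero anchor entries. The decompositions of $Z$ on $\mathsf G(L)$ correspond bijectively to the matrices $C$ of rank at most 1 with $L(C)=\Phi(\tilde Z)$. Every right-hand side arises from such a $Z$.*
2. *$\mathsf G(L)$ is globally identifiable if, and only if, $L$ is injective on the rank 1 matrices without zero entries.*

*Proof.* Normalization and (4.1) with $t=0$ give the bijection, and hence sufficiency in the second assertion. Taking $C=0$ in (4.1) shows that $\Phi$ is surjective.

Conversely, let $C\ne C'$ have rank 1, no zero entry and the same image under $L$. Choose $u$ such that neither $u$ nor $u'=u+\Psi(C-C')$ has a zero coordinate. Then (4.1) gives $C+\Lambda u=C'+\Lambda u'$, so two exact decompositions have the same sum. ∎

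## 4.2 Identifiable supports that encode a formula

Let $\varphi$ be a 3-CNF formula with nonempty clauses in which every variable occurs. Let $O$ be a set of its variables. We call $(\varphi,O)$ *unambiguous* if two satisfying assignments that agree on $O$ are equal.

**Blocks.** A *block* is a pair $g=(v,c)$ of a variable and a clause. Let $V_g$ consist of $v$ and the variables of $c$. Let $\Sigma_g$ be the set of assignments of $V_g$ that satisfy $c$, numbered from 1 to $|\Sigma_g|\le16$.

The matrix $\Pi=(\min(i,j))_{i,j\le|\Sigma_g|}$ has determinant 1 and positive columns $\pi_\sigma$, indexed by $\sigma\in\Sigma_g$. For a matrix $C$ of the same size, put $M=\Pi^{-1}C\Pi^{-T}$. Write $M[\text{condition}]$ for the sum of the $M_{\sigma\sigma}$ over all $\sigma$ satisfying the condition. We will use the familiar fact that a diagonal matrix of low rank is sparse, as in [16].

Given $o\in\{0,1\}^O$, block $g$ receives the following integer linear forms in $C$, each with a *target*:

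- every off-diagonal entry of $M$, with target 0;
- the trace of $M$, with target 1;
- $M[\sigma(w)=1]$ for each $w\in O\cap V_g$, with target $o(w)$.

**Links.** For every set $T$ of one or two variables, arrange the blocks with $V_g\supseteq T$ as the vertices of a balanced binary tree. For each edge $gg'$ of this tree and each $\alpha\in\{0,1\}^T$, add two *linked* forms, both with target 2:

$$M[\sigma|_T=\alpha]\ \text{ in block } g,\qquad M[\sigma|_T\neq\alpha]\ \text{ in block } g'.$$

The support $S(\varphi,O)$ contains one copy of $\mathsf G(L)$ per block, where $L$ lists the forms of that block. The copies use disjoint lines. For each linked pair, it also contains the $2\times2$ *link* rectangle with the two ports as opposite corners. The two other entries of a link lie in no other rectangle. In (4.1), $t_j$ is now the contribution of the link at port $j$, and $t_j=0$ for an unlinked form.

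A block belongs to at most ten trees, so it has boundedly many forms, and only finitely many copies $\mathsf G(L)$ can occur up to relabelling. Hence $S(\varphi,O)$ is $k_0$-sparse for an absolute constant $k_0$, and $N$ is within a constant factor of the number of blocks. The support does not depend on $o$.

**Proposition 4.1.** $(\star)$ *If $(\varphi,O)$ is unambiguous, then $K_\kappa(S(\varphi,O))\le N^{c(\kappa)}$ for every $\kappa$, where $c(\kappa)$ depends only on $\kappa$. In particular, $S(\varphi,O)$ is globally identifiable.*

*Proof sketch.* For two decompositions with the same sum, the difference of the matrices $M$ in a block is diagonal, traceless and of rank at most 2. If it is nonzero, it selects two local assignments. The links glue these into two satisfying assignments that agree on $O$.

**Proposition 4.2.** $(\star)$ *There are absolute constants $\kappa_0\in\mathbb N$ and $\varepsilon_0>0$, and a matrix $Z(o)$ computable in polynomial time, with the following properties.*

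1. *If $o$ extends to a satisfying assignment, then $Z(o)=XY$ for factors with support exactly $S(\varphi,O)$ and nonzero entries in $\{1,\dots,\kappa_0\}$.*
2. *From any decomposition $C$ on $S(\varphi,O)$ with $\|\mathscr S(C)-Z(o)\|_\infty\le\varepsilon_0$, one computes in polynomial time a satisfying assignment extending $o$.*

## 4.3 Lower bounds

Put $c_0=c(2k_0\kappa_0)$. Call an instance $(S,Z)$ *well posed* if:

- $S$ is $k_0$-sparse and globally identifiable, with $K_{2k_0\kappa_0}(S)\le N^{c_0}$;
- $Z=XY$ for factors with support exactly $S$ and nonzero entries in $\{1,\dots,\kappa_0\}$.

To *solve* the instance is to find any decomposition $C$ on $S$ with $\|\mathscr S(C)-Z\|_\infty\le\varepsilon_0$. Given an integer $K\ge\max(2,K_{2k_0\kappa_0}(S))$, Theorem 3.2 followed by rounding solves it at cost $NK^{O(K^2)}$.

The randomized exponential time hypothesis (rETH) states that, for some $\delta>0$, no randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\delta\nu})$.

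**Theorem 4.2.**

1. *No randomized polynomial-time algorithm solves all well-posed instances, unless $\mathrm{NP}=\mathrm{RP}$.*
2. *There are supports $S_b$, computable in time polynomial in $b$, such that factoring a product of two $b$-bit primes reduces in polynomial time to solving a well-posed instance with support $S_b$.*
3. *Under rETH, there is $\gamma>0$ such that no randomized algorithm solves all well-posed instances in time $N^{O(1)}2^{K^\gamma}$, given a bound $K\ge K_{2k_0\kappa_0}(S)$. Moreover, none solves in polynomial time all those with $K\le(\log_2N)^{1/\gamma}$.*

*Proof.* We use two results on distinguishing 3-CNF formulas with exactly one satisfying assignment from unsatisfiable ones. A randomized polynomial algorithm for this problem implies $\mathrm{NP}=\mathrm{RP}$ [17]. A randomized algorithm running in time $2^{o(\nu)}$ contradicts rETH [18].

If $\varphi$ has exactly one satisfying assignment, Propositions 4.1 and 4.2 with $O=\emptyset$ give a well-posed instance, and any solution reveals that assignment. We stop the solver at its time bound and verify its answer, so unsatisfiable formulas are always rejected. This proves the first assertion.

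For the second, take a circuit of polynomial size that checks whether $p\le q$ are $b$-bit primes with a given product [19]. Encode it as a 3-CNF formula with one variable per input and per gate, and let $O$ be the bits of the product. This pair is unambiguous, and its support depends only on $b$.

For the third, remove repeated clauses, so that $N=O(\nu^4)$. For large $\nu$ we may then take $K=\nu^{c}$, with $c$ an absolute constant. Set $\gamma=1/(2c)$. The stated running time becomes $2^{O(\sqrt\nu)}$, which contradicts rETH.

Finally, add $1\times1$ rectangles with value 1 on new lines until $\log_2N\ge\sqrt\nu$. The instance stays well posed and $K$ remains a valid bound. Now $K\le(\log_2N)^{1/\gamma}$, and polynomial time in $N$ is again $2^{O(\sqrt\nu)}$. ∎

# 5 Conclusion

## 5.1 Open questions

1. Does Theorem 3.2 hold if stability is assumed only at ratio $\kappa$, instead of $2k\kappa$?
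2. Is bounded stability sufficient for polynomial recovery when $k$ grows with $N$?
3. What are the corresponding statements for three or more factors?
4. Our hard factors are specially chosen. Can a stably identifiable support be hard for random factors?

## 5.2 Synthesis

For a fixed support, global identifiability says that the stability constants are finite. With bounded sparsity and flatness, their size governs the worst-case cost of recovery. Well-posed instances are solved in time $N^{1+o(1)}$ when $K\le(\log N)^{1/3}$. Under rETH, they cannot be solved in polynomial time when $K$ may be a sufficiently large power of $\log N$.

## 5.3 Possible impact and future direction

Theorem 3.1 suggests designing supports by checking stability on small connected pieces. Theorem 3.2 shows that local computations then determine the factors. Replacing exhaustive search by an efficient local solver is the natural step toward a practical method.

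# Appendix A: Proofs

## A.1 Proofs for Section 2 (Stable identifiability)

**Proof of Example 2.1.** Let $C,C'\in\mathcal M_\kappa(\Omega)$ be decompositions on $S,S'\in\Omega$. Put $D=C-C'$ and $E=\mathscr S(D)$. We bound each $\|D_R\|_F$ by a constant times the largest modulus of $E$ on the lines of $R$. Summing the squares then proves the claim. Call a line of a rectangle *private* in a support if no other rectangle of that support contains it.

Suppose $R\in S\cap S'$. Some row and some column of $R$ are private in both supports, and $D_R=E$ on them. By Lemma 2.1(1) and the additive description of $T(x,y)$, these entries control all of $D_R$.

By symmetry, it remains to treat $R\in S\setminus S'$. By flatness, it suffices to control one entry of $C_R$. Choose a private row $a$ and a private column $b$ of $R$.

- Suppose some $R'\in S'$ containing $(a,b)$ has all its private lines among the lines of $R$. Then some row and some column are private to both $R$ and $R'$. Since $R\ne R'$ and their sizes agree, $R$ has a line outside $R'$. This line crosses one of the two doubly private lines at an entry where $E=C_R$.
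- Otherwise, each $R'\in S'$ containing $(a,b)$ has a private line outside $R$. This line crosses $a$ or $b$ at an entry where $E=-C'_{R'}$. These at most $k$ contributions are therefore controlled, and so is $(C_R)_{ab}=E_{ab}+\sum_{R'}(C'_{R'})_{ab}$. ∎

## A.2 Proofs for Section 3 (Tractability results)

**Proof of Theorem 3.1.** Let $C,C'\in\mathcal M_\kappa(\Omega)$, $D=C-C'$ and $E=\mathscr S(D)$. Consider the adjacency graph on the rectangles active in $C$ or $C'$. A rectangle has at most $2k$ lines, each in at most $2k$ of these rectangles. So at most $\beta^j$ rectangles lie at distance $j$ from a given one.

Let $r$ be the least integer with $\beta^{r-1}\ge16kK^2$. A ball of radius $r$ is connected and has at most $2\beta^r\le512k^5K^2$ elements.

Fix a centre $R_0$. Define the depth of a line as the least distance from $R_0$ to a rectangle containing it. On a rectangle at distance $j\ge1$, the depths lie in $\{j-1,j\}$. Hence $W=1$ on $R_0$, and $W\le w_j$ on a rectangle at distance $j$, where $w_0=1$, $w_j=\beta^{1-j}$ for $j\geq1$, and $w_\infty=0$. Since $\beta\ge4$,

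$$\sum_{j\ge0}\beta^jw_j^2\le2\beta,\qquad \sum_{j>r}\beta^jw_j^2\le2\beta^{1-r}. \tag{A.1}$$

Restrict $C$ and $C'$ to the ball of radius $r$ around $R_0$. Lemma 3.1 and the hypothesis give

$$\|D_{R_0}\|_F\le K\Big\|W\odot\Big(E-\sum_{\operatorname{dist}(R_0,R)>r}D_R\Big)\Big\|_F .$$

Each entry lies in at most $2k$ rectangles, so

$$\|D_{R_0}\|_F^2\le2K^2\|W\odot E\|_F^2+4kK^2\sum_{\operatorname{dist}(R_0,R)>r}w_{\operatorname{dist}(R_0,R)}^2\|D_R\|_F^2 .$$

Now sum over $R_0$. For each nonzero entry of $E$, fix a rectangle containing it and apply the first bound of (A.1) around that rectangle. For each $D_R$, apply the second bound around $R$. This yields

$$\|D\|^2\le4\beta K^2\|E\|_F^2+8kK^2\beta^{1-r}\|D\|^2\le16k^2K^2\|E\|_F^2+\tfrac12\|D\|^2 .$$

Therefore $\|D\|\le\sqrt{32}\,kK\|E\|_F\le6kK\|E\|_F$. ∎

**Proof of Lemma 3.2.**

*Existence.* Round the true $C$ to the grid. The rounding error is at most $h$, and the noise in $Z$ is at most $\varepsilon/A\le h$. The restriction of the rounded tuple to any admissible $U$ is therefore a patch. These patches extend one another, so they are $j$-extendable for every $j$.

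*Growing a ball.* Let $G^0$ be a $\rho$-extendable patch on $U_0$. Suppose that $G^j$ is a $(\rho-j)$-extendable patch on $U_j$. Form $U_{j+1}$ by adding the lines of every $R$ that meets $U_j$ and has $C_R\ne0$ or $G^j_R\neq0$.

Each line belongs to at most $2k$ such rectangles, so $|U_{j+1}|\le\beta|U_j|\le2k\beta^{j+1}$. If $j<\rho$, this is at most $B$, and $G^j$ extends to a $(\rho-j-1)$-extendable patch $G^{j+1}$ on $U_{j+1}$. We end with a patch $G=G^\rho$ and sets $U_0\subseteq\dots\subseteq U_{\rho+1}$. In the second assertion, the patch and the sets are given directly and obey the same size bounds.

Let $d(\ell)$ be the least $j\le\rho+1$ with $\ell\in U_j$, or $\infty$ if there is none. Let $C^\circ$ be the restriction of $C$ to the rectangles meeting $U_\rho$. Obtain $C'$ from $G$ by replacing each nonzero term by a flat matrix within $h$ of it. Both tuples lie in $\mathcal M_\kappa(\Omega)$.

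If one of their active rectangles first meets $U_j$, then its lines have depth $j$ or $j+1$. So Lemma 3.1 applies. Since $W=1$ on $R_0$,

$$\|C_{R_0}-C'_{R_0}\|_F\le K\|W\odot E\|_F,\qquad E=\mathscr S(C^\circ-C'). \tag{A.2}$$

Each row of $E$ has at most $2k^2$ nonzero entries. The rows of depth $j$ therefore contain at most $4k^3\beta^j$ nonzero entries in total.

*Entries on a line of $U_\rho$.* There $\mathscr S(C^\circ)=\mathscr S(C)$, so $|E|\le h+2kh+kh\le4kh$. A nonzero entry in a row of depth $j\ge1$ has a column of depth at least $j-1$, and hence $W^2\le\beta^{1-2j}$. The contribution of these entries to $\|W\odot E\|_F$ is at most

$$4kh\Big(4k^3\Big(1+\sum_{j\ge1}\beta^{1-j}\Big)\Big)^{1/2}\le16k^3h .$$

*Other nonzero entries.* Both of their lines have depth $\rho+1$, so $W=\beta^{-(\rho+1)}$. By condition 2 of Definition 3.1, $|E|\le2k(\eta+2\eta+h)\le8k\eta$. Their contribution is at most

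$$8k\eta\,\big(4k^3\beta^{-(\rho+1)}\big)^{1/2}\le16k^3\eta/A=16k^3h .$$

The right-hand side of (A.2) is thus at most $32k^3Kh=\eta/4$. Hence $\|G_{R_0}-C_{R_0}\|_\infty\le\eta/4+h\le\eta/2$. ∎

## A.3 Proofs for Section 4 (Hardness results)

**Proof of Lemma 4.1.** We first show that $Q=\Lambda u+\sum_jt_jE_{0l_j}$ has a unique solution $(u,t)=(\Psi(Q),\Phi(Q))$, given by integer linear maps.

Give the sign $+$ to the vertices of $\mathcal T$ of depth 0 and 2, and the sign $-$ to those of depth 1. On a subtree, there are edge values with prescribed sums at the vertices exactly when the signed sum of the prescribed values vanishes. Removing leaves one at a time shows this, and also shows that the edge values are then unique integer combinations of the prescribed ones.

Apply this to each component of each $F_l$. The $v_{f,l}$ are eliminated, and the remaining conditions are

$$z_{(a,b)}=Q_{(a,b),b}-Q_{a,b},\qquad z_e+\sum_{e'\in P(e)}z_{e'}=Q^e,\qquad z_{o_j}+t_j=Q^j .$$

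Here $Q^e$ and $Q^j$ are the signed sums of $Q$ over the subtrees in the column of the gate $e$ and in the column $l_j$. This system is triangular with unit diagonal. It determines $z$ and $t$, and then the $v_{f,l}$. Each remaining working entry determines its own $1\times1$ contribution.

If $Q=C$ is supported on the main rectangle, then $z$ follows the program on the input $-C$. So $z_{o_j}=-L_j(C)$ and $t_j=L_j(C)$, that is, $\Phi(C)=L(C)$. Applying the first step to $Q-C$ gives (4.1). ∎

**Proof of Proposition 4.1.** By Lemma 2.1, it suffices to prove (2.1) for two exact decompositions whose factors have nonzero entries of moduli in $[1/2,2\kappa]$. Let $Z,Z'$ be their sums, and put $\epsilon=\|Z-Z'\|_\infty$. Constants in $O(\cdot)$ depend only on $\kappa$.

*Step 1: normalization.* In each block, normalize the first decomposition using $Z$ and the second using $Z'$. Each anchor entry belongs to a single contribution, so the multipliers are bounded above and away from zero. The two sets of multipliers differ by $O(\epsilon)$.

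Consequently, if two corresponding entries differ by $\delta$ before normalization and by $\tilde\delta$ after it, then

$$|\tilde\delta|=O(|\delta|+\epsilon),\qquad |\delta|=O(|\tilde\delta|+\epsilon). \tag{A.3}$$

Let $\tilde C_g,\tilde C'_g$ be the normalized main contributions of block $g$. By (4.1),

$$L(\tilde C_g-\tilde C'_g)+(t-t')=O(\epsilon). \tag{A.4}$$

*Step 2: two assignments per block.* The matrix $\Delta_g=\Pi^{-1}(\tilde C_g-\tilde C'_g)\Pi^{-T}$ has rank at most 2. By (A.4), its off-diagonal entries and its trace are $O(\epsilon)$. Its diagonal part therefore has third singular value $O(\epsilon)$, so all but at most two diagonal entries are $O(\epsilon)$. Hence

$$\Delta_g=\lambda_g(E_{\sigma_g\sigma_g}-E_{\sigma'_g\sigma'_g})+O(\epsilon)$$

for some $\sigma_g,\sigma'_g\in\Sigma_g$, which are distinct unless $\lambda_g=0$. For $T\subseteq V_g$ of size one or two, set

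$$m_g(T,\alpha)=\lambda_g\big(\mathbf 1[\sigma_g|_T=\alpha]-\mathbf 1[\sigma'_g|_T=\alpha]\big)\in\{0,\pm\lambda_g\}.$$

*Step 3: propagation.* A link has rank 1, so the product of its two port entries equals the product of two observed entries. All these entries are bounded above and away from zero. If one port entry differs by $\delta$ between the decompositions, the other thus differs by $O(|\delta|+\epsilon)$.

The two linked forms take the values $m_g(T,\alpha)+O(\epsilon)$ on $\Delta_g$ and $-m_{g'}(T,\alpha)+O(\epsilon)$ on $\Delta_{g'}$. By (A.3) and (A.4), $|m_{g'}(T,\alpha)|=O(|m_g(T,\alpha)|+\epsilon)$ across every tree edge, in both directions.

The trees have diameter $O(\log N)$. So there is $H=N^{O(1)}$, with $H\ge1$, such that

$$|m_{g'}(T,\alpha)|\le H\big(|m_g(T,\alpha)|+\epsilon\big)\quad\text{whenever }T\subseteq V_g\cap V_{g'}. \tag{A.5}$$

The forms attached to $O$ are unlinked. After enlarging $H$, (A.4) also gives

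$$|m_g(\{w\},1)|\le H\epsilon\quad\text{for }w\in O\cap V_g. \tag{A.6}$$

*Step 4: gluing.* Suppose that $|\lambda_{g_0}|>2H^2\epsilon$ for some block $g_0$. Choose a variable $v$ on which $\sigma_{g_0}$ and $\sigma'_{g_0}$ differ. By (A.5), every block $g$ with $v\in V_g$ has $|m_g(\{v\},1)|>H\epsilon$. So $|\lambda_g|>H\epsilon$ and $\sigma_g(v)\neq\sigma'_g(v)$. Exchanging the two assignments and changing the sign of $\lambda_g$ if necessary, assume $\sigma_g(v)=0$ and $\sigma'_g(v)=1$.

Let $V_g$ and $V_{g'}$ both contain $T=\{v,w\}$, and put $\alpha=\sigma_g|_T$. Then $|m_g(T,\alpha)|>H\epsilon$, so (A.5) forces $m_{g'}(T,\alpha)\ne0$. Since $\alpha(v)=0$, we get $\sigma_{g'}|_T=\alpha$. In the same way, $\sigma'_{g'}|_T=\sigma'_g|_T$.

The blocks $(v,c)$ cover all clauses. Their assignments therefore glue into two satisfying assignments of $\varphi$, which differ at $v$. They agree on $O$, by (A.6) and $|\lambda_g|>H\epsilon$. This contradicts unambiguity.

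*Step 5: conclusion.* We have shown that $\Delta_g=O(H^2\epsilon)$ in every block. By (4.1) and (A.3), the same bound holds for the differences of all contributions on working entries, ports included. Their remaining entries are observed directly and differ by at most $\epsilon$. There are $O(N)$ entries in total, so the decompositions are at distance $O(\sqrt N H^2\epsilon)\le N^{c(\kappa)}\|Z-Z'\|_F$. Proposition 2.1 gives global identifiability. ∎

**Proof of Proposition 4.2.** Choose an integer $\mu$ larger than the moduli of all coordinates of $\Psi(\pi_\sigma\pi_\sigma^T)$, over all possible blocks and assignments. This is an absolute constant. Define $Z(o)$ as follows:

- the anchor entries are 1;
- in a block with targets $\omega=(\omega_j)$, the working entries are $Q=\Lambda(\mu\mathbf 1)+\sum_j\omega_jE_{0l_j}$;
- the two entries of each link other than its ports are 1 and 2;
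- all other entries are 0.

By (4.1), $\Phi(Q)=\omega$ and $\Psi(Q)=\mu\mathbf 1$.

*First assertion.* In each block, let $\sigma$ be the restriction of a satisfying assignment that extends $o$. Take

$$C=\pi_\sigma\pi_\sigma^T,\qquad u=\mu\mathbf 1-\Psi(C),\qquad t=\omega-L(C).$$

Then (4.1) holds and $M=E_{\sigma\sigma}$, so $t_j=0$ for every unlinked form. Exactly one form of each linked pair equals 1, and the other equals 0. The two port values are thus 1 and 2 in some order. Their product is 2, so the link has rank 1 and factors with entries in $\{1,2\}$. Every other nonzero entry of the factors is 1, an entry of $\pi_\sigma$, or a coordinate of $u$. All of these are bounded positive integers.

*Second assertion.* Normalize the given decomposition in each block. The multipliers are $1+O(\varepsilon_0)$ and the entries of $Z(o)$ are bounded. So (4.1) gives $L(\tilde C_g)+t=\omega+O(\varepsilon_0)$, with absolute constants.

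The matrix $M$ has rank at most 1, so $M_{\sigma\sigma}M_{\sigma'\sigma'}=M_{\sigma\sigma'}M_{\sigma'\sigma}=O(\varepsilon_0^2)$ for $\sigma\ne\sigma'$. Together with the trace, this gives $M=E_{\sigma_g\sigma_g}+O(\varepsilon_0)$, where $\sigma_g$ indexes the diagonal entry of largest modulus.

Each port value of a link is then within $O(\varepsilon_0)$ of 1 or 2, according as its form takes the value 1 or 0 at $E_{\sigma_g\sigma_g}$. The product of the two port values is $2+O(\varepsilon_0)$. For small enough $\varepsilon_0$, exactly one of the two forms equals 1. Thus $\sigma_g|_T=\alpha$ if, and only if, $\sigma_{g'}|_T=\alpha$.

The local assignments therefore agree along every tree, and they define a satisfying assignment. The forms attached to $O$ show that it extends $o$. ∎

# References

[1] Internship report on identifiability in matrix sparse factorization (the source paper).

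[2] L. Zheng, E. Riccietti, R. Gribonval. Identifiability in two-layer sparse matrix factorization. arXiv:2110.01235, 2021.

[3] Q.-T. Le, E. Riccietti, R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. *SIAM J. Matrix Anal. Appl.*, 2023.

[4] F. Malgouyres, J. Landsberg. Multilinear compressive sensing and an application to convolutional linear networks. *SIAM J. Math. Data Sci.*, 2019.

[5] R. Baraniuk, V. Cevher, M. Duarte, C. Hegde. Model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2010.

[6] T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Inf. Theory*, 2011.

[7] R. Y. Zhang, S. Sojoudi, J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. *J. Mach. Learn. Res.*, 2019.

[8] A. Bandeira, E. Dobriban, D. Mixon, W. Sawin. Certifying the restricted isometry property is hard. arXiv:1204.1580.

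[9] A. Tillmann, M. Pfetsch. The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. arXiv:1205.2081.

[10] J. Weed. Approximately certifying the restricted isometry property is hard. arXiv:1704.00468.

[11] J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.

[12] S. Demko, W. Moss, P. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 1984.

[13] C. Cheng, Y. Jiang, Q. Sun. Spatially distributed sampling and reconstruction. arXiv:1511.08541.

[14] T. Feder, M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.*, 1998.

[15] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 1992.

[16] B. Recht, M. Fazel, P. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 2010.

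[17] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.

[18] C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi. The complexity of Unique k-SAT: an isolation lemma for k-CNFs. *J. Comput. System Sci.*, 2008.

[19] M. Agrawal, N. Kayal, N. Saxena. PRIMES is in P. *Ann. of Math.*, 2004.
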